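# Linear Programming with variable matrix entries and free variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear programs in which each matrix entry may be chosen in an interval, independently and at no cost. The problem is known to reduce to one linear program if the variables are nonnegative, and to be NP-hard in general. We replace nonnegativity by a weaker, efficiently testable condition on the sign pattern of the data, under which an optimal solution and matrix can be computed in polynomial time. The condition allows any number of free variables, and feasible sets with exponentially many components. It is also sharp: if a pattern violates it, the problem is NP-hard on the instances assembled from copies of the rows and columns of that pattern.

**Keywords:** linear programming, variable data, interval matrices, Horn systems, sign patterns.

## 1. INTRODUCTION

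In blending and design models the decision maker may choose some constraint coefficients as well as the activity levels. Serafini [20] studied the case in which each coefficient ranges independently over an interval. His main theorem says that, for nonnegative variables, the resulting bilinear problem can be solved in two phases: a problem with linear constraints gives the variables, and the matrix is recovered afterwards. He also showed that the problem is NP-hard without the sign assumption.

The underlying description of the feasible set goes back to Oettli and Prager [18] and Gerlach [10]. For nonnegative variables, more general convex sets of columns can be handled as well [9], [11]. Many quantities, however, have no prescribed sign, for instance net outputs, balances and time offsets. The general exact method then solves $2^k$ linear programs, where $k$ is the number of free variables whose column is not fixed; see Hladík and Hartman [13]. Efficient methods are known under further assumptions, such as a stable optimal basis [13] or a square interval M-matrix [17]. Bodirsky and Mamino [5] decide feasibility of median-closed piecewise linear constraints, which covers systems with two variables per row and no interval containing zero in its interior. On the other hand, adding any closed nonconvex semilinear relation to unrestricted linear constraints gives an NP-hard problem [3].

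In this paper we determine how far nonnegativity can be relaxed in terms of the sign pattern. The variables are real, the data are rational, and the entries are independent and carry no direct cost. The pattern singles out certain blocks of variables. We show that the variables outside the blocks can always be eliminated in polynomial time, and that three kinds of block are polynomially solvable. Every other block makes the problem NP-hard on the class of instances modelled on the pattern. Nonnegative variables always give blocks of the first kind, so the theorem of [20] is a special case.

The main new tool is a polynomial algorithm for interval systems with a Horn sign pattern. Their solution sets are closed under componentwise minimum, as in the linear case [8], but are not convex. Closure does not by itself yield an algorithm, since general piecewise linear constraints with this property are at least as hard as mean payoff games [4]. Our algorithm enlarges an index set monotonically, as Chandrasekaran's does [7]. Related least fixed point computations for financial networks appear in [2], and a similar argument on initial segments of an instance is used for finite domains in [16]. To our knowledge neither the Horn algorithm nor the classification was known.

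The decomposition adapts the implication graph of [1] and the idea of q-Horn formulas [6]. Kimura and Makino [15] classified integer linear systems with fixed coefficients by sign patterns in the same spirit.

Section 2 states the main result. Section 3 shows how to find the signs of the variables, and Section 4 completes the two phases. Section 5 contains an example and Section 6 the matching hardness result.

## 2. PROBLEM STATEMENT

We study the problem

$$
\min\ \{\,c\,x \;:\; Ax\le b,\quad A^-\le A\le A^+,\quad x\in\mathbb R^n\,\} \tag{1}
$$

in the unknowns $x$ and $A$, where $A$ is $m\times n$. After scaling, the data are integer. An entry is *fixed* if $a^-_{ij}=a^+_{ij}$ and *adjustable* otherwise. A variable *occurs* in a row if its interval there is not $\{0\}$. Rows in which no variable occurs are checked and discarded. Put

$$
\phi_{ij}(t):=\min\{a^-_{ij}t,\ a^+_{ij}t\},\qquad g_i(x):=\sum_j\phi_{ij}(x_j).
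$$

Since the entries are independent, the feasible set for $x$ is

$$
X=\{x : g_i(x)\le b_i,\ i=1,\dots,m\}.
$$

Each $g_i$ is linear on every orthant $O_s:=\{x: s_jx_j\ge 0\ \forall j\}$, $s\in\{-1,1\}^n$.

Ordinary linear constraints are rows with fixed entries. An equation $A_ix=b_i$ is entered as the two rows $([A_i^-,A_i^+],b_i)$ and $([-A_i^+,-A_i^-],-b_i)$. This is exact, because the possible values of $A_ix$ form an interval. If $x_j$ is required to be nonnegative, we then replace each interval in its column by the left endpoint and add the row $-x_j\le 0$. Thus *nonnegative variables have fixed columns*.

Each variable has two *literals*, $+j$ and $-j$. The opposite of a literal $\lambda$ is $\bar\lambda$. Row $i$ *contains* $+j$ if $a^+_{ij}>0$, and it contains $-j$ if $a^-_{ij}<0$; it may contain both. If it does not contain $-j$, then $\phi_{ij}$ is nondecreasing. The objective contains $+j$ if $c_j>0$ and $-j$ if $c_j<0$. To *reflect* a variable means to replace $x_j$ by $-x_j$, which exchanges its literals.

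Let $G$ be the digraph on the literals with the following arcs:

- a *row arc* $\lambda\to\bar\mu$ whenever some row contains literals $\lambda,\mu$ of different variables;
- a *cost arc* $\lambda\to\bar\mu$ whenever the objective contains $\lambda$ and $\mu$, where $\lambda=\mu$ is allowed.

The graph is skew symmetric: $\lambda\to\mu$ is an arc if and only if $\bar\mu\to\bar\lambda$ is. The *core* consists of the variables whose two literals lie in the same strong component of $G$. Join two core variables if they occur in a common row. The connected components so obtained are the *blocks*.

The *width* of a row in a block $B$ is the number of literals of variables of $B$ that it contains. We call $B$

- *linear* if all rows of width at least 2 in $B$ have fixed entries in the columns of $B$;
- *binary* if all rows have width at most 2 in $B$;
- *balanced* if it is binary and, after suitable reflections, every row in which two variables of $B$ occur contains one positive and one negative literal of $B$;
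- *cost-free* if $c_j=0$ for all $j\in B$.

A block is *easy* if it is linear, or balanced, or both binary and cost-free. Otherwise it is *hard*. These properties can be tested in polynomial time; testing balance is a two-colouring problem.

**Theorem 1:** *If all blocks are easy, then in polynomial time one can either establish that (1) is infeasible or unbounded, or compute an optimal pair $(\hat x,\hat A)$. For an arbitrary instance the same can be done by solving in addition, for each hard block $B$, at most $2^{k(B)}$ linear programs of polynomial size. Here $k(B)$ is the number of columns of $B$ with an adjustable entry.*

If all variables are nonnegative, every block is linear. The theorem also covers the following families with free variables:

- each row contains at most one negative literal and $c\ge0$, in which case no arc leaves the set of negative literals and the core is empty;
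- each row contains at most two literals and $c=0$;
- each row involves one variable, or contains just one positive and one negative literal, and $c$ is arbitrary.

All three families admit the rows $[-1,1]\,x_j\le-1$, that is $|x_j|\ge1$. Hence $X$ may have $2^n$ components.

The theorem of [20] allows the nonnegative variables to lie in an arbitrary set, for instance a set of integer points. This feature can be retained. Suppose that (1) has the further constraint $x_J\in P$, where $J$ is a nonempty set of nonnegative variables and $P\subseteq\mathbb R^J_+$ is arbitrary. Add to $G$ all arcs between literals of $J$, and treat the variables of $J$ as joined when forming the blocks. Then $J$ lies in one block $B_0$.

**Corollary 1:** *If $B_0$ is linear and the other blocks are easy, the problem reduces in polynomial time to one minimization of a linear function of $x_{B_0}$ subject to linear inequalities and $x_J\in P$.*

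If $J$ comprises all variables and the constraints are equations, this minimization is over $\{x\in P: A^-x\le b\le A^+x\}$, which is the first phase of [20].

## 3. COMPUTING THE SIGNS

We write $\wedge$ and $\vee$ for componentwise minimum and maximum. A system is *Horn* if each row contains at most one negative literal. The variable $h(k)$ of that literal is the *head* of row $k$; if there is no negative literal, any variable serves as head. The interval of the head is arbitrary, and $\phi_{kj}$ is nondecreasing for $j\ne h(k)$. Therefore

$$
w\le x,\quad w_{h(k)}=x_{h(k)}\quad\Longrightarrow\quad g_k(w)\le g_k(x). \tag{2}
$$

Since $x\wedge y$ agrees with $x$ or with $y$ at the head, the solution set of each row is closed under $\wedge$.

**Theorem 2:** *Let $Y$ be the solution set of a Horn system with $m$ rows and $n$ variables. In polynomial time, using $O(mn)$ linear programs, one can either establish that $Y=\emptyset$ or find an orthant $O$ such that $Y\cap O\neq\emptyset$ and every $x\in Y$ satisfies $x\ge y$ for some $y\in Y\cap O$.*

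**Proof:** Let $Y_k$ be the solution set of the first $k$ rows, so that $Y_0=\mathbb R^n$ and $Y_m=Y$. We maintain a set $S$, initially empty, such that $x_j>0$ for all $x\in Y$ and $j\in S$. Put

$$
C:=\{x: x_j\le0\ \ \forall j\notin S\},\qquad O:=\{x\in C: x_j\ge0\ \ \forall j\in S\}.
$$

One linear program decides whether $Y\cap O$ contains a point $q$. If it does, then $x\wedge q\in Y\cap O$ for all $x\in Y$, and we stop. Otherwise the following round either enlarges $S$ or proves that $Y=\emptyset$.

The round works with a product $D=\prod_jD_j$ of upward closed subsets of $\mathbb R$. Initially $D_j=[0,\infty)$ for $j\in S$ and $D_j=\mathbb R$ otherwise. These sets will only shrink, so $D\cap C\subseteq O$ throughout. For $k=m,m-1,\dots,0$ we ensure that

$$
Y\subseteq D,\qquad Y_k\cap D\cap C=\emptyset. \tag{3}
$$

This holds initially for $k=m$. Assume it for some $k\ge1$, and let $Q:=Y_{k-1}\cap D\cap C$. If $Q$ is empty, (3) holds for $k-1$. If not, let $h:=h(k)$ and replace $D_h$ by

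$$
D'_h:=\{t: t>q_h\ \text{ for all } q\in Q\}.
$$

This is an upward closed subset of $D_h$ that excludes every point of $Q$. So the second condition in (3) holds for $k-1$.

To check the first, suppose that $x\in Y$ and $x_h\le q_h$ for some $q\in Q$. Let $w:=x\wedge q$. Both $x$ and $q$ belong to $Y_{k-1}\cap D$, with the old $D$, hence so does $w$. Also $w\in C$, because $w\le q$. Finally $w_h=x_h$, so (2) gives $g_k(w)\le g_k(x)\le b_k$. Thus $w\in Y_k\cap D\cap C$, contradicting (3).

At $k=0$ we have $Y\subseteq D$ and $D\cap C=\emptyset$. Either some $D_j$ is empty, and then $Y=\emptyset$, or $D_j\subseteq(0,\infty)$ for some $j\notin S$. In the latter case we add $j$ to $S$. There are therefore at most $n+1$ rounds.

It remains to implement a step. Since $Q\subseteq O$, the set $Q$ is given by linear inequalities, some of them strict. Its emptiness is decided by maximizing a common slack of the strict inequalities. If $Q\ne\emptyset$, its closure is obtained by making all inequalities weak, so $\theta:=\sup_{q\in Q}q_h$ is the value of a linear program. If $\theta=\infty$, then $D'_h=\emptyset$. Otherwise $D'_h$ is $(\theta,\infty)$ or $[\theta,\infty)$, according to whether the supremum is attained, and one more emptiness test decides this.

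Finally we bound the numbers. The matrices of the programs defining $\theta$ consist of input entries and unit rows. Their subdeterminants are bounded in absolute value by some $\Delta$ of polynomial bit size. A basic optimal dual solution expresses a finite $\theta$ as a combination of at most $n$ right hand sides, which are entries of $b$, zeros or earlier endpoints. The multipliers have numerators and a common denominator bounded by $\Delta$. Thus a step multiplies the common denominator of the endpoints by at most $\Delta$, and a bound on all right hand sides by at most $n\Delta$. A round has $m$ steps and $D$ is reset in each round, so all numbers have polynomial size. ■

Call a system *monotone* if each row either involves one variable or contains exactly two literals, one positive and one negative. If $Z$ is its solution set, let

$$
R:=\{s\in\{-1,1\}^n: Z\cap O_s\ne\emptyset\}.
$$

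**Lemma 1:** *For a monotone system, $Z$ and $R$ are closed under $\wedge$ and $\vee$. In polynomial time one can find all pairs of values $(s_j,s_k)$ taken by members of $R$, and hence a 2-SAT formula defining $R$.*

**Proof:** The system is Horn, and remains so if all variables are reflected. This gives the closure of $Z$. If $x\in O_s$ and $y\in O_t$, then $x\wedge y\in O_{s\wedge t}$ and $x\vee y\in O_{s\vee t}$. This gives the closure of $R$.

Some member of $R$ has $(s_j,s_k)=(\epsilon,\epsilon')$ if and only if the system stays solvable after adding $\epsilon x_j\ge0$ and $\epsilon'x_k\ge0$ (for $j=k$ take $\epsilon=\epsilon'$). Theorem 2 decides this. Write one clause excluding each pair of values that is not taken. Every member of $R$ satisfies these clauses. Conversely, if $s$ satisfies them, then for all $j,k$ some $t^{jk}\in R$ agrees with $s$ in positions $j$ and $k$. Hence $s=\bigvee_j\bigwedge_kt^{jk}\in R$. ■

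The next proof uses Topkis's observation [21] that partial minimization over a lattice preserves submodularity. It also uses the following result [12, Section 10.3]. A rational submodular function on a family of sets closed under union and intersection can be minimized in polynomial time, given a polynomial evaluation algorithm, the least and greatest members, and for each element of the greatest member the least member containing it.

**Lemma 2:** *Any linear objective can be minimized over a monotone system in polynomial time.*

**Proof:** Assume $R\ne\emptyset$. By standard bounds [19, Chapter 10] we can compute $M_0$ of polynomial size with the following properties for every $s\in R$. The polyhedron $Z\cap O_s$ has a point with $\|x\|_\infty\le M_0$, which can be taken optimal if $cx$ is bounded below on it. If $cx$ is not bounded below, the polyhedron has a recession direction $r$ with $\|r\|_\infty\le M_0$ and $cr\le-1$. Put $M:=M_0(2+2\|c\|_1M_0)$ and

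$$
f(s):=\min\{cx: x\in Z\cap O_s,\ \|x\|_\infty\le M\},\qquad s\in R.
$$

For a bounded program, $f(s)$ is its true value and is at least $-\|c\|_1M_0$. For an unbounded one, adding $(2\|c\|_1M_0+1)\,r$ to the small point shows that $f(s)<-\|c\|_1M_0$. So it suffices to minimize $f$ and then solve the linear program in the orthant found.

If $x$ and $y$ attain $f(s)$ and $f(t)$, then

$$
f(s\wedge t)+f(s\vee t)\le c(x\wedge y)+c(x\vee y)=f(s)+f(t).
$$

Identify $s$ with $\{j:s_j=1\}$. Then $f$ is submodular on $R$, and the required members of $R$ can be read from the pairs of values in Lemma 1. ■

The last lemma also follows from [5]. We derive it from Lemma 1 by the doubling device of [14].

**Lemma 3:** *If every row contains at most two literals, then in polynomial time one can find a solution or establish that there is none.*

**Proof:** Introduce two copies $p,q$ of $x$. Impose each one-variable row on both copies. Impose a row in $x_j,x_k$ on $(p_j,p_k)$ and $(q_j,q_k)$ if its literals have opposite signs, and on $(p_j,q_k)$ and $(q_j,p_k)$ otherwise. The new system is monotone in the variables $(p,-q)$.

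A solution $x$ of the original system gives the solution $p=q=x$. Conversely, suppose that $(p,q)$ solves the new system and that $p,q$ lie in a common orthant. Adding the two copies of each row shows that $(p+q)/2$ solves the original system, since all functions involved are linear on that orthant.

We therefore need a member of the form $(s,-s)$ in the family $R$ of the new system. By Lemma 1 this is a 2-SAT problem. Given $s$, a linear program yields $p$ and $q$. ■

## 4. COMPUTING THE SOLUTION AND THE MATRIX ENTRIES

**Proof of Theorem 1:** Let $H$ be the set of variables outside the core. Number the strong components of $G$ topologically, and let $\tau(\lambda)$ be the number of the component of $\lambda$, so that $\tau$ does not decrease along arcs. Put $L:=\{\lambda:\tau(\lambda)>\tau(\bar\lambda)\}$. This set contains one literal of each variable of $H$ and no other literals. If $\lambda\in L$ and $\lambda\to\mu$, skew symmetry gives

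$$
\tau(\mu)\ge\tau(\lambda)>\tau(\bar\lambda)\ge\tau(\bar\mu),
$$

so no arc leaves $L$. Reflect variables so that $L=\{-j:j\in H\}$. Two consequences follow.

First, $c_j\ge0$ for $j\in H$, since otherwise the cost arc $-j\to+j$ would leave $L$. Second, if a row contains $-h$ with $h\in H$, then every literal $\mu$ of another variable in that row satisfies $\bar\mu\in L$. Hence the rows without core variables form a Horn system in $x_H$, and all other rows are nondecreasing in $x_H$.

Apply Theorem 2 to this Horn system, and let $Y$ be its solution set. If $Y$ is empty, so is $X$. Otherwise linear programs over $Y\cap O$ give

$$
\xi_j:=\inf\{y_j:y\in Y\}\in\mathbb Q\cup\{-\infty\},\qquad j\in H.
$$

The finite infima are attained, and $Y\cap O$ is closed under $\wedge$. So for every $T>0$ there is $y^T\in Y\cap O$ with $y^T_j=\xi_j$ where $\xi_j$ is finite, and $y^T_j\le-T$ elsewhere.

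Now consider a row $i$ in which core variables occur. They all belong to one block $B$. If some $j\in H$ with $\xi_j=-\infty$ occurs in the row, then $a^+_{ij}>0$ and $\phi_{ij}(t)\to-\infty$ as $t\to-\infty$. In this case drop the row. Otherwise replace it by

$$
\sum_{j\in B}\phi_{ij}(x_j)\le b_i-\sum_{j\in H,\ \xi_j>-\infty}\phi_{ij}(\xi_j). \tag{4}
$$

The *block problem* of $B$ is to minimize $c_Bx_B$ subject to its rows (4). Let $v_B$ be its value.

Every $x\in X$ has $x_H\ge\xi$, so each $x_B$ is feasible for its block problem. Conversely, feasible solutions of all block problems, together with $y^T$, give a point of $X$ when $T$ is large. Thus $X\neq\emptyset$ exactly when all block problems are feasible, and then

$$
\inf_{x\in X}cx=\sum_{j\in H,\ c_j>0}c_j\xi_j+\sum_Bv_B. \tag{5}
$$

In a linear block, a row of width at least 2 is a linear inequality. A row of width 1 bounds a continuous monotone function of one variable, so it defines a closed half-line, the whole line or the empty set. The block problem is therefore a linear program. A balanced block is solved by Lemma 2, after reflections, and a binary cost-free block by Lemma 3. For a hard block we enumerate the signs of the $k(B)$ variables with adjustable entries, and solve one linear program for each choice.

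If (5) is finite, fix optimal solutions of the block problems and minimize $c_Hx_H$ over $x_H\in O$ subject to the original rows. This is a linear program, and it yields an optimal $\hat x$.

The second phase is essentially that of [20]. Let $A'_i$ have the entries $a^-_{ij}$ where $\hat x_j\ge0$ and $a^+_{ij}$ elsewhere, and let $A''_i$ have the opposite endpoints. For an inequality take $\hat A_i:=A'_i$. For a constraint originally given as an equation we have $A'_i\hat x\le b_i\le A''_i\hat x$, and we take a point of the segment from $A'_i$ to $A''_i$ at which equality holds. ■

**Proof of Corollary 1:** The enlarged digraph is still skew symmetric, and the constraint $x_J\in P$ involves only $B_0$. The argument above applies unchanged, with this constraint added to the block problem of $B_0$. ■

## 5. AN EXAMPLE

Let $x_1,x_2,x_3$ be free and let $(x_4,x_5)\in P=\mathbb Z^2_+$. We minimize $x_1+x_3+x_4+3x_5$ subject to

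$$
\begin{aligned}
-x_2&\le1\\
-x_3&\le2\\
-x_1+[1,2]\,x_2+[0,1]\,x_3&\le-4\\
[-1,1]\,x_1&\le-1\\
[1,3]\,x_1-x_3&\le2\\
[1,2]\,x_1+[1,2]\,x_2+x_4&\le1\\
[1,2]\,x_4+[2,3]\,x_5&=6.
\end{aligned}
$$

No arc leaves $\{-1,-2,-3\}$. Hence $H=\{1,2,3\}$, the first five rows form the Horn system, and $\{4,5\}$ is a linear block.

The Horn system has no solution in the nonpositive orthant, so a round starts. For $k=5$ the set $Q$ is empty. For $k=4$ it is the single point $(0,-1,-2)$. The head of row 4 is $x_1$, so $D_1$ becomes $(0,\infty)$ and the round ends with $S=\{1\}$. The orthant with signs $(+,-,-)$ contains solutions, and we obtain $\xi=(1,-1,-1)$.

The sixth row becomes $x_4\le2$, and the block problem is

$$
\min\{x_4+3x_5:\ x_4\le2,\quad x_4+2x_5\le6\le2x_4+3x_5,\quad (x_4,x_5)\in\mathbb Z^2_+\}.
$$

Its solution is $(2,1)$. Thus $\hat x=(1,-1,-1,2,1)$, with value 5. In the second phase the adjustable entries of the last five rows become $(2,1)$, $-1$, $1$, $(1,2)$ and $(5/3,8/3)$.

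## 6. HARD PATTERNS

The *pattern* of an instance records the literals contained in each row and in the objective, and which entries are adjustable. The blocks and their types depend only on the pattern.

An instance is *modelled on* a pattern $\Pi$ if each of its variables can be assigned a column of $\Pi$, called its *sort*, and each of its rows, other than fixed bounds on single variables, can be assigned a row of $\Pi$, in such a way that:

- the variables occurring in one row have distinct sorts;
- a row or the objective contains a literal only if its counterpart in $\Pi$ contains the corresponding literal;
- an entry is adjustable only if its counterpart in $\Pi$ is.

In other words, rows and columns of $\Pi$ may be reused, with new numbers and with some entries set to zero. Equations count as pairs of inequalities, as in Section 2.

**Theorem 3:** *Fix a pattern $\Pi$. If all its blocks are easy, then (1) is polynomially solvable on the instances modelled on $\Pi$. Otherwise, deciding whether $cx\le\kappa$ for some $x\in X$ is NP-complete on these instances.*

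**Proof:** The assignment of sorts maps arcs to arcs. It therefore maps core variables to core variables, and each block of the instance into a block of $\Pi$. A row is at most as wide in a block as its counterpart is in the image block. The properties linear, binary, balanced and cost-free thus pass from $\Pi$ to the instance, and the first claim follows from Theorem 1.

Membership in NP follows by guessing an orthant. Let $B$ be a hard block of $\Pi$. We use only sorts in $B$, and we confine all variables to $[-1,1]$. For a literal $\lambda=\pm j$ and a variable $u$ of sort $j$, write $\lambda(u):=\pm u$. A row arc $\lambda\to\mu$ comes from a row containing $\lambda$ and $\bar\mu$. It therefore permits the constraint $\lambda(u)\le\mu(v)$ for variables $u,v$ of the corresponding sorts.

*Paths in $B$.* If two core variables occur in a common row, with literals $\lambda$ and $\mu$, the arcs $\lambda\to\bar\mu$ and $\mu\to\bar\lambda$ put them in the same strong component. So all literals of $B$ lie in one strong component. By skew symmetry this component contains only literals of core variables. A path in it that starts in $B$ stays in $B$ as long as it uses row arcs, and cost arcs start only at literals of the objective. We conclude:

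(a) if $B$ is cost-free, every literal of $B$ reaches every literal of $B$ by a nonempty walk of row arcs in $B$;

(b) otherwise, every literal of $B$ reaches a literal of the objective by a possibly empty path of row arcs in $B$.

*An auxiliary problem.* For the moment allow *links* $u=\pm v$ between variables of any sorts in $B$. If $B$ is not cost-free, also allow an arbitrary linear objective $f$. By linking new variables to old ones, we can apply any row of $\Pi$ to arbitrary values $\pm u$, with repetitions. The coefficient of such a value may be any positive number. It may be a positive interval if the entry is adjustable, and any interval if the entry contributes both literals.

As $B$ is not linear, some row of width at least 2 has an adjustable entry in $B$. If this entry contributes both literals, we can impose $[-1,1]\,t\le-1$. Otherwise another variable of $B$ occurs in the row, and we can impose

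$$
[1,3]\,t+2(-t)\le-1.
$$

Both constraints say that $|t|\ge1$. Hence we can force $t\in\{-1,1\}$.

Suppose first that $B$ is not binary. We reduce from 3-SAT, with $f=0$ and $\kappa=0$. Let $\ell_1,\ell_2,\ell_3\in\{-1,1\}$ be the values of the literals of a clause, with 1 meaning true. If three variables of $B$ occur in some row, impose $-\ell_1-\ell_2-\ell_3\le1$. Otherwise some row has two variables of $B$, one of which contributes both literals. Then take a new $w\in[-1,1]$ and impose

$$
-2w-\ell_1\le1,\qquad [-2,2]\,w-\ell_2\le-1,\qquad 2w-\ell_3\le1.
$$

If all three values are $-1$, these constraints require $w=0$ and $|w|\ge1$, which is impossible. If $\ell_1$, $\ell_2$ or $\ell_3$ equals 1, they are satisfied by $w=-1$, $0$ or $1$ respectively.

Suppose next that $B$ is binary. Being hard, it is neither cost-free nor balanced, and in particular two of its variables occur in some row. Given a graph with $N$ vertices, take $t_v\in\{-1,1\}$ for each vertex, impose $t_u+t_v\le0$ for each edge, and put $f:=-\sum_vt_v$. A feasible point with $f\le\kappa:=N-2K$ exists exactly when the graph has an independent set of size $K$.

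The auxiliary problem is thus NP-hard in both cases. It remains to remove the links and the arbitrary objective.

*The cost-free case.* Here $B$ is not binary and $f=0$. A link is a pair of inequalities of the form $\lambda(u)\le\mu(v)$. By (a), each can be replaced by a chain of permitted inequalities through new variables. This gives an equivalent instance modelled on $\Pi$.

*The case with costs.* Let $\Gamma$ be the undirected graph formed by the row arcs between literals of $B$. We claim that it is connected. If two variables occur in a common row, each literal of one is adjacent to a literal of the other. So every component of $\Gamma$ contains a literal of each variable of $B$. If $\Gamma$ were disconnected, it would have two components, and after reflections these would be the positive and the negative literals. Any two literals of different variables of $B$ in a common row would then have opposite signs. This would make $B$ balanced, a contradiction.

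Replace each link $\lambda(u)=\mu(v)$ by a nonempty walk from $\lambda$ to $\mu$ in $\Gamma$, with new variables at its inner vertices. For each edge of the walk, impose the inequality permitted by one of its arcs. Let $\sigma$ be the sum of the slacks of all these inequalities. It is an integer linear form, nonnegative on the new feasible set. The points with $\sigma=0$ correspond exactly to the solutions of the auxiliary instance.

The new feasible set is a union of polytopes, one for each orthant. We can compute $\Delta$ of polynomial size such that the coordinates of each vertex have a common denominator at most $\Delta$. At a vertex, therefore, $\sigma=0$ or $\sigma\ge1/\Delta$. Put $F:=\|f\|_1+|\kappa|$ and

$$
f':=f+(2F+1)\,\Delta\,\sigma.
$$

The minimum of $f'$ is attained at a vertex, and $f'\ge F+1>\kappa$ at vertices with $\sigma>0$. Hence $f'\le\kappa$ is achievable exactly when the auxiliary instance has a positive answer.

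Finally, write $f'$ as a sum of terms $\gamma\,\lambda(u)$ with $\gamma>0$, at most one for each variable. By (b) there is a path of row arcs $\lambda=\lambda_0\to\dots\to\lambda_r$ ending at a literal of the objective of $\Pi$. Put $u_0:=u$, introduce new variables with

$$
\lambda_0(u_0)\le\lambda_1(u_1)\le\dots\le\lambda_r(u_r),
$$

and replace the term by $\gamma\,\lambda_r(u_r)$. The minimum over the new variables restores the original term. The resulting instance is modelled on $\Pi$, has polynomial size and has the same optimal value. ■

Theorem 3 concerns classes of instances: a particular instance with a hard block may well be simple. It shows that, unless P = NP, the hypothesis of Theorem 1 is the weakest condition on the pattern that guarantees polynomial solvability and is inherited by the instances modelled on that pattern.

## 7. REFERENCES

[1] ASPVALL, B., M.F. PLASS AND R.E. TARJAN, "A linear-time algorithm for testing the truth of certain quantified Boolean formulas", *Information Processing Letters*, **8**, 1979, 121-123.

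[2] BESTING, L., M. HOEFER AND L. HUTH, "Computing Tarski fixed points in financial networks", arXiv:2602.16387, 2026.

[3] BODIRSKY, M., P. JONSSON AND T. VON OERTZEN, "Essential convexity and complexity of semi-algebraic constraints", *Logical Methods in Computer Science*, **8**(4), 2012.

[4] BODIRSKY, M. AND M. MAMINO, "Tropically convex constraint satisfaction", *Theory of Computing Systems*, **62**, 2018, 481-509.

[5] BODIRSKY, M. AND M. MAMINO, "A polynomial-time algorithm for median-closed semilinear constraints", arXiv:1808.10068, 2018.

[6] BOROS, E., Y. CRAMA AND P.L. HAMMER, "Polynomial-time inference of all valid implications for Horn and related formulae", *Annals of Mathematics and Artificial Intelligence*, **1**, 1990, 21-32.

[7] CHANDRASEKARAN, R., "A special case of the complementary pivot problem", *Opsearch*, **7**, 1970, 263-268.

[8] COTTLE, R.W. AND A.F. VEINOTT, JR., "Polyhedral sets having a least element", *Mathematical Programming*, **3**, 1972, 238-249.

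[9] DANTZIG, G.B., *Linear programming and extensions*, Princeton University Press, Princeton, 1963.

[10] GERLACH, W., "Zur Lösung linearer Ungleichungssysteme bei Störung der rechten Seite und der Koeffizientenmatrix", *Mathematische Operationsforschung und Statistik, Series Optimization*, **12**, 1981, 41-43.

[11] GORISSEN, B.L., D. DEN HERTOG AND M. REUSKEN, "Hidden convexity in a class of optimization problems with bilinear terms", *Operations Research*, doi:10.1287/opre.2022.0383.

[12] GRÖTSCHEL, M., L. LOVÁSZ AND A. SCHRIJVER, *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.

[13] HLADÍK, M. AND D. HARTMAN, "Absolute value linear programming", arXiv:2307.03510, 2023.

[14] HOCHBAUM, D.S., N. MEGIDDO, J. NAOR AND A. TAMIR, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality", *Mathematical Programming*, **62**, 1993, 69-83.

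[15] KIMURA, K. AND K. MAKINO, "Trichotomy for integer linear systems based on their sign patterns", *Proceedings of STACS 2012*, LIPIcs **14**, 2012, 613-623.

[16] MARKOVIĆ, P., M. MARÓTI, R. MCKENZIE AND A. PROKIĆ, "SMB algebras II: On the constraint satisfaction problem over semilattices of Mal'cev blocks", arXiv:2604.05161, 2026.

[17] NEUMAIER, A., *Interval methods for systems of equations*, Cambridge University Press, Cambridge, 1990.

[18] OETTLI, W. AND W. PRAGER, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides", *Numerische Mathematik*, **6**, 1964, 405-409.

[19] SCHRIJVER, A., *Theory of linear and integer programming*, Wiley, Chichester, 1986.

[20] SERAFINI, P., "Linear programming with variable matrix entries", *Operations Research Letters*, **33**, 2005, 165-170.

[21] TOPKIS, D.M., "Minimizing a submodular function on a lattice", *Operations Research*, **26**, 1978, 305-321.
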